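\documentclass{article}

\usepackage[a4paper]{geometry}
\usepackage[british]{babel}
\usepackage{lmodern}
\usepackage[T1]{fontenc}
\usepackage{mathtools,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{plain}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]

\newcommand*{\R}{\mathbb{R}}
\newcommand*{\T}{\mathsf{T}}
\newcommand*{\abs}[1]{\lvert#1\rvert}
\newcommand*{\norm}[1]{\lVert#1\rVert}
\newcommand*{\xpt}{\mathcal{Y}}
\newcommand*{\pow}{\mathcal{Y}_{\mathrm{P}}}
\newcommand*{\qpoly}{\mathcal{Q}_n}
\newcommand*{\ball}{\mathcal{B}}
\newcommand*{\mspc}{\mathcal{V}}
\newcommand*{\layer}{\mathcal{S}}
\newcommand*{\bigo}{\mathcal{O}}

\title{The Optimality of Powell's Interpolation Set\\ beyond the Sampling Ball}
\author{Claude}
\date{Autonomous unpublished manuscript}

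\begin{document}

\maketitle

\begin{abstract}
    Ragonneau and Zhang proved that Powell's initial set of~$2n+1$ interpolation points has the least constant of well-poisedness in the Euclidean ball where it is sampled.
    This paper determines how far outside that ball the optimality persists.
    We consider sets of~$2n+1$ points in the Euclidean unit ball, one of them being the centre, and measure their well-poisedness in the concentric ball of radius~$R$.
    For~$1 \le R \le 2$, the least constant is~$R(R+1)/2$ in every dimension, and Powell's set attains it.
    This range covers the first trust region of NEWUOA, whichever interpolation point it is centred at.
    For each fixed~$R > 2$, we find the exact limit of the least constant as~$n \to \infty$.
    It is smaller than the constant~$R^2-1$ of Powell's set, by a factor that tends to~$2$ as~$R \to \infty$.
    Among the sets whose other points contain the centre in their convex hull, Powell's set is optimal for all~$R \ge 1$.
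\end{abstract}

\paragraph*{Mathematics Subject Classification (2010)} 90C56 $\cdot$ 41A05 $\cdot$ 41A44 $\cdot$ 65K05

\section{Introduction}

Model-based methods for derivative-free optimization (DFO) minimize a function~$f \colon \R^n \to \R$ with the help of polynomials fitted to its values; see~\cite{CSV,LMW} for overviews.
Let~$\qpoly$ be the space of polynomials in~$n$ variables of degree at most two.
Given a finite set~$\xpt \subseteq \R^n$, the first model of NEWUOA~\cite{Powell06}, BOBYQA~\cite{Powell09}, and COBYQA~\cite{Ragonneau} is the solution to
\begin{equation}
    \label{eq:mfn}
    \min_{Q \in \qpoly} \ \norm{\nabla^2 Q}_{\mathsf{F}} \quad \text{s.t.} \quad Q(y) = f(y), \quad y \in \xpt.
\end{equation}
We translate and scale the variables so that the starting point is the origin and the initial radius is one.
In the absence of constraints, the default choice of~$\xpt$ is then Powell's set
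\begin{equation*}
    \pow = \{0, \pm e_1, \pm e_2, \dots, \pm e_n\},
\end{equation*}
where~$e_1, \dots, e_n$ are the coordinate vectors.

The usual measure of the quality of~$\xpt$ in a region is its constant of well-poisedness, the largest modulus that its Lagrange polynomials reach there.
Ragonneau and Zhang~\cite{RZ} computed this constant for~$\pow$ in the unit~$\ell_p$-ball.
It equals one if~$n^{1-2/p} \le 2$, and in particular if~$p \le 2$.
Since a Lagrange polynomial takes the value one at its own point, they concluded that~$\pow$ is optimal in these balls.

A model, however, is not used only in the ball where it was sampled.
NEWUOA centres its first trust region at the interpolation point with the least function value~\cite{Powell06}, so its first trial point may already lie at distance two from the origin.
Trust-region radii can also grow beyond the spacing of the points.
We therefore ask for which~$R \ge 1$ the set~$\pow$ is optimal in the ball of radius~$R$, among the sets that lie in the unit ball and contain the origin.
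For~$R > 1$, the lower bound one is no longer attained, and a different argument is needed.

For~$2n+1$ points and the Euclidean norm, our answer is as follows.
If~$1 \le R \le 2$, then~$\pow$ is optimal in every dimension, with constant~$R(R+1)/2$ (Theorem~\ref{thm:optimal}).
If~$R > 2$ is fixed, then~$\pow$ is not optimal for large~$n$.
More precisely, the least constant converges as~$n \to \infty$ to the common value of the two sides of
\begin{equation}
    \label{eq:balance}
    \frac{1}{2} \biggl( \frac{R}{\sqrt{1-h^2}} + \frac{R^2}{1-h^2} \biggr) = \frac{(R^2-1)(1+2Rh+h^2)}{1+2Rh+(2R^2-1)h^2}
\end{equation}
at the unique solution~$h \in (0,1)$ (Theorem~\ref{thm:limit}).
Thus, two is the largest radius to which the Euclidean optimality proved in~\cite{RZ} extends in all dimensions.
We also show that a set can beat~$\pow$ only if its nonzero points all lie strictly on one side of a hyperplane through the origin, and that~$2n+1$ is the largest number of points compatible with the constant~$3$ that~$\pow$ has at~$R = 2$.

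The closest earlier work is~\cite{RZ}, from which we take the setting and the formulae for~$\pow$.
More recent papers construct well-poised sets under convex constraints~\cite{Roberts}, bound the errors of quadratic models~\cite{CHR}, and derive complexity bounds for Powell-style methods from well-poisedness~\cite{CSS}.
For linear interpolation, Nevskii~\cite{Nevskii} showed that regular simplices minimize the norm of the interpolation operator in the sampling ball, and Cao, Wen, and Yuan~\cite{CWY} gave sharp extrapolation error bounds for a given set.
Choosing points in one region in order to predict in another is a classical problem in experimental design~\cite{KW,Hoel}, where the criterion is a variance and the model space is fixed.
Here the model space depends on the points.
We know of no earlier determination of the least constant of well-poisedness for~\eqref{eq:mfn} in a ball larger than the sampling ball.

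Section~\ref{sec:prelim} recalls the definitions and proves the trace identity behind our lower bounds.
Section~\ref{sec:optimal} establishes the optimality of~$\pow$ up to radius two.
Section~\ref{sec:beyond} treats larger radii, giving a lower bound, a matching construction, and some open questions.
We conclude in Section~\ref{sec:conclusion}.

\section{Well-poisedness and a trace identity}
\label{sec:prelim}

\subsection{Lagrange polynomials and the model space}

Let~$\xpt = \{y^1, \dots, y^m\}$ consist of~$m$ distinct points of~$\R^n$.
The following notions are those of~\cite[Chapter~5]{CSV} and~\cite[\S~2]{RZ}.

\begin{definition}[Constant of well-poisedness]
    We call~$\xpt$ \emph{poised} if~\eqref{eq:mfn} has exactly one solution for every~$f$.
    In that case, the \emph{Lagrange polynomial}~$L_i$ is the solution for the data~$f(y^j) = \delta_{i,j}$, and the \emph{constant of well-poisedness} of~$\xpt$ in a compact set~$\mathcal{C}$ is
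    \begin{equation*}
        \Lambda_{\mathcal{C}}(\xpt) = \max_{1 \le i \le m} \max_{x \in \mathcal{C}} \abs{L_i(x)}.
    \end{equation*}
\end{definition}

Define the \emph{model space} of~$\xpt$ by
\begin{equation*}
    \mspc = \{Q \in \qpoly : \langle \nabla^2 Q, \nabla^2 Z \rangle_{\mathsf{F}} = 0 \text{ for all } Z \in \qpoly \text{ that vanish on } \xpt\}.
\end{equation*}
The next lemma restates the optimality conditions of~\eqref{eq:mfn}, which are well known~\cite{Powell04}.

\begin{lemma}
    \label{lem:space}
    The space~$\mspc$ contains the affine functions.
    It also contains~$x \mapsto \sum_i \lambda_i (x^{\T} y^i)^2$ whenever~$\sum_i \lambda_i = 0$ and~$\sum_i \lambda_i y^i = 0$.
    The set~$\xpt$ is poised if and only if its affine hull is~$\R^n$ and every function on~$\xpt$ has a quadratic interpolant.
    In that case, the solution to~\eqref{eq:mfn} is the only interpolant in~$\mspc$, so that~$L_1, \dots, L_m$ form a basis of~$\mspc$ and~$Q = \sum_i Q(y^i) L_i$ for all~$Q \in \mspc$.
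\end{lemma}

\begin{proof}
    Affine functions have zero Hessian.
    If~$Z \in \qpoly$ vanishes on~$\xpt$, then the conditions on~$\lambda$ give~$\sum_i \lambda_i (y^i)^{\T} (\nabla^2 Z) y^i = 2 \sum_i \lambda_i Z(y^i) = 0$, which is the second assertion.
    If~$f$ has quadratic interpolants, their Hessians form an affine space.
    This space has a unique element of least norm, characterized by the orthogonality relations that define~$\mspc$.
    Two interpolants with the same Hessian differ by an affine function vanishing on~$\xpt$, and a nonzero such function exists precisely when the affine hull of~$\xpt$ is not~$\R^n$.
    The remaining assertions follow.
\end{proof}

For~$p \in [1, \infty]$, let~$\ball_p(R) = \{x \in \R^n : \norm{x}_p \le R\}$, and abbreviate~$\Lambda_{\ball_p(R)}$ to~$\Lambda_{p,R}$.
A norm without a subscript is Euclidean.

\begin{definition}[Admissible and surrounding sets]
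    The set~$\xpt$ is \emph{$p$-admissible} if it is poised and~$0 \in \xpt \subseteq \ball_p(1)$.
    We then number its points so that~$y^1 = 0$.
    It is \emph{surrounding} if, in addition, the origin belongs to the convex hull of~$y^2, \dots, y^m$.
    \emph{Admissible} means~$2$-admissible.
\end{definition}

The inclusion~$\xpt \subseteq \ball_p(1)$ fixes the sampling radius.
Without it, a dilation of~$\xpt$ would reduce every~$R$ to~$R = 1$.

\subsection{The trace of a dilation}

Although~$\mspc$ depends on~$\xpt$, it is invariant under dilations and translations, and the traces of these operators depend on~$\xpt$ only through~$m$.

\begin{lemma}
    \label{lem:trace}
    If~$\xpt$ is poised, then for all~$r \in \R$ and~$v \in \R^n$,
    \begin{equation}
        \label{eq:trace}
        \sum_{i=1}^m L_i(r y^i + v) = 1 + nr + (m-n-1) r^2.
    \end{equation}
\end{lemma}

\begin{proof}
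    Let~$(DQ)(x) = Q(rx+v)$.
    For every~$Q \in \qpoly$, the polynomial~$DQ - r^2 Q$ is affine.
    Since~$\mspc$ contains the space~$\mathcal{A}$ of affine functions,~$D$ maps~$\mspc$ into itself.
    It acts as multiplication by~$1$ on the constants, by~$r$ on~$\mathcal{A}/\R$, and by~$r^2$ on~$\mspc/\mathcal{A}$.
    These spaces have dimensions~$1$,~$n$, and~$m-n-1$, so the trace of~$D$ on~$\mspc$ is the right-hand side of~\eqref{eq:trace}.
    On the other hand,~$DL_i = \sum_j L_i(ry^j+v) L_j$ by Lemma~\ref{lem:space}, so the trace is also the left-hand side.
\end{proof}

\section{Optimality of Powell's set up to twice the sampling radius}
\label{sec:optimal}

We first evaluate the constant of~$\pow$ in~$\ball_p(R)$, and then compare it with two lower bounds.
Throughout the paper, we write
\begin{equation*}
    T_m(r) = \frac{nr + (m-n-1)r^2}{m-1} = r^2 - \frac{n}{m-1}(r^2-r) \quad \text{and} \quad T(r) = T_{2n+1}(r) = \frac{r+r^2}{2}.
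\end{equation*}
Note that~$T_m(1) = 1$, and that~$T_m(r)$ is strictly increasing in~$m$ if~$r > 1$.

\subsection{The constant of Powell's set}

\begin{proposition}
    \label{prop:powell}
    Let~$p \in [1, \infty]$,~$R \ge 1$, and~$\nu_p = \max\{1, n^{1-2/p}\}$.
    Then
    \begin{equation*}
        \Lambda_{p,R}(\pow) = \max\{T(R), \, \nu_p R^2 - 1\}.
    \end{equation*}
\end{proposition}

\begin{proof}
    By~\cite[\S~3]{Powell06} and~\cite[Lemma~3.1]{RZ}, the Lagrange polynomials of~$\pm e_j$ and of the origin are~$(x_j^2 \pm x_j)/2$ and~$1 - \norm{x}^2$.
    The former have maximum modulus~$T(R) \ge 1$ on~$\ball_p(R)$.
    The latter ranges over~$[1 - \nu_p R^2, 1]$, because the maximum of~$\norm{x}^2$ on~$\ball_p(1)$ is~$\nu_p$.
\end{proof}

\subsection{Lower bounds for arbitrary sets}

\begin{theorem}
    \label{thm:lower}
    Let~$p \in [1, \infty]$,~$R \ge 1$, and~$\xpt$ be a~$p$-admissible set of~$m$ points.
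    Then
    \begin{equation}
        \label{eq:lower}
        \Lambda_{p,R}(\xpt) \ge \max_{2 \le i \le m} L_i(Ry^i) \ge T_m(R).
    \end{equation}
    If~$\xpt$ is surrounding, then also~$\Lambda_{p,R}(\xpt) \ge R^2-1$.
\end{theorem}

\begin{proof}
    The points~$Ry^i$ belong to~$\ball_p(R)$.
    Take~$r = R$ and~$v = 0$ in~\eqref{eq:trace}.
    The first term of the sum is~$L_1(0) = 1$, so the other~$m-1$ terms have mean~$T_m(R)$.
    This proves~\eqref{eq:lower}.

    Let~$g = \nabla L_1(0)$.
    If~$\xpt$ is surrounding, then~$g^{\T} y^i \ge 0$ for some~$i \ge 2$.
    Since~$L_1(0) = 1$ and~$L_1(y^i) = 0$, we have
    \begin{equation*}
        L_1(Ry^i) = 1 + R \, g^{\T} y^i - R^2 (1 + g^{\T} y^i) \le 1 - R^2. \qedhere
    \end{equation*}
\end{proof}

We can now state the first main result.
For~$R = 1$, the condition in part~(a) is~$n^{1-2/p} \le 2$, which is that of~\cite[Theorem~3.2]{RZ}.
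Part~(c) concerns a trust region that may be centred at any interpolation point; the case~$p = 2$ and~$\delta = 1$ is the first iteration of NEWUOA.

\begin{theorem}
    \label{thm:optimal}
    Let~$p \in [1, \infty]$,~$R \ge 1$, and~$\xpt$ be a~$p$-admissible set of~$m \ge 2n+1$ points.
    \begin{enumerate}
        \item[(a)] If~$\nu_p R^2 \le 1 + T(R)$, which for~$p \le 2$ means~$R \le 2$, then
        \begin{equation*}
            \Lambda_{p,R}(\xpt) \ge \Lambda_{p,R}(\pow) = \frac{R(R+1)}{2}.
        \end{equation*}
        The inequality is strict if~$R > 1$ and~$m > 2n+1$.
        \item[(b)] If~$p \le 2$ and~$\xpt$ is surrounding, then~$\Lambda_{p,R}(\xpt) \ge \Lambda_{p,R}(\pow)$, whatever the value of~$R \ge 1$.
        \item[(c)] If~$p \le 2$ and~$0 < \delta \le 1$, then
        \begin{equation*}
            \max_{y \in \xpt} \Lambda_{y + \ball_p(\delta)}(\xpt) \ge \max_{y \in \pow} \Lambda_{y + \ball_p(\delta)}(\pow) = \frac{(1+\delta)(2+\delta)}{2}.
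        \end{equation*}
    \end{enumerate}
\end{theorem}

\begin{proof}
    We have~$R^2 - 1 - T(R) = (R+1)(R-2)/2$.
    Hence, parts~(a) and~(b) follow from Proposition~\ref{prop:powell}, Theorem~\ref{thm:lower}, and the monotonicity of~$T_m$ in~$m$.
    For part~(c), observe that
    \begin{equation*}
        (1+\delta) y^i \in y^i + \ball_p(\delta) \subseteq \ball_p(1+\delta).
    \end{equation*}
    By the first relation and~\eqref{eq:lower}, both maxima are at least~$T(1+\delta)$.
    By the second relation and Proposition~\ref{prop:powell}, the maximum for~$\pow$ is at most~$T(1+\delta)$.
\end{proof}

\subsection{Other numbers of points}

The bound~\eqref{eq:lower} is also attained for some smaller values of~$m$.
To see this, we use regular simplices, which will serve again in Section~\ref{sec:beyond}.
By a \emph{regular simplex} in a subspace~$E$ of dimension~$d \ge 1$, we mean unit vectors~$u_0, \dots, u_d \in E$ with~$u_i^{\T} u_j = -1/d$ for~$i \ne j$.
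If~$z$ is the orthogonal projection of~$x$ onto~$E$, then
\begin{equation}
    \label{eq:simplex}
    \sum_{j=0}^d u_j = 0 \quad \text{and} \quad \sum_{j=0}^d (u_j^{\T} x)^2 = \frac{d+1}{d} \norm{z}^2.
\end{equation}
One regular simplex with its centre is a familiar sample set (see, e.g.,~\cite{LDC}).
We take several of them in orthogonal subspaces.

\begin{proposition}
    \label{prop:simplices}
    Let~$n+2 \le m \le 2n+1$,~$k = m-n-1$, and~$d = \lfloor n/k \rfloor$.
    There is an admissible surrounding set~$\xpt$ of~$m$ points such that, for all~$R \ge 1$,
    \begin{equation*}
        \Lambda_{2,R}(\xpt) = \max \biggl\{ R^2-1, \, \frac{dR+R^2}{d+1} \biggr\}.
    \end{equation*}
    In particular,~\eqref{eq:lower} is attained for~$p = 2$ if~$k$ divides~$n$ and~$R^2-1 \le T_m(R)$.
\end{proposition}

\begin{proof}
    Split~$\R^n$ into~$k$ orthogonal subspaces of dimension~$d$ or~$d+1$; at least one has dimension~$d$.
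    Let~$\xpt$ consist of the origin and a regular simplex in each subspace.
    It has~$m$ points, and its affine hull is~$\R^n$.
    Consider one subspace, of dimension~$d'$, and let~$z$ be the projection of~$x$ onto it.
    The polynomial~$(d' u_j^{\T} x + \norm{z}^2)/(d'+1)$ equals one at~$u_j$ and zero on the rest of~$\xpt$, and~$1 - \norm{x}^2$ does the same for the origin.
    Hence,~$\xpt$ is poised, and it is surrounding by~\eqref{eq:simplex}.
    Lemma~\ref{lem:space}, with multipliers~$1$ at the vertices of the simplex and~$-(d'+1)$ at the origin, shows that~$\norm{z}^2 \in \mspc$.
    These polynomials are therefore the Lagrange polynomials.
    Their maximum moduli on~$\ball_2(R)$ are~$(d'R+R^2)/(d'+1)$, which is at least one and nonincreasing in~$d'$, and~$\max\{1, R^2-1\}$.
    Finally, if~$n = kd$, then~$(dR+R^2)/(d+1) = T_m(R)$.
\end{proof}

At~$R = 2$, all these sets have constant~$3$, whereas~$T_m(2) = 4 - 2n/(m-1)$ exceeds~$3$ if~$m > 2n+1$.
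Consequently, for~$m \ge n+2$, an admissible set of~$m$ points with~$\Lambda_{2,2} \le 3$ exists if and only if~$m \le 2n+1$.
This coincides with the range of~$m$ that Powell recommended (see~\cite[\S~3.1]{RZ}).

\section{The least constant beyond twice the sampling radius}
\label{sec:beyond}

In this section,~$p = 2$,~$m = 2n+1$, and~$R > 2$ is fixed.
We study
\begin{equation*}
    \Lambda_n^{\mathrm{opt}}(R) = \inf \{\Lambda_{2,R}(\xpt) : \xpt \subseteq \R^n \text{ is admissible and has } 2n+1 \text{ points}\}.
\end{equation*}
Section~\ref{sec:optimal} gives~$T(R) \le \Lambda_n^{\mathrm{opt}}(R) \le R^2-1$.
The value for large~$n$ results from a trade-off.
To make~$L_1$ smaller, one must move the nonzero points into a cap of the unit ball.
They then lie in a smaller ball, which makes the other Lagrange polynomials larger.

\subsection{Description of the limit}

Set~$c = R^2-1$ and
\begin{equation*}
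    P(h) = 1 + 2Rh + h^2 = (R+h)^2 - c, \qquad
    \Phi(h) = \frac{c P(h)}{P(h) + 2ch^2}, \qquad
    \Psi(h) = T \biggl( \frac{R}{\sqrt{1-h^2}} \biggr),
\end{equation*}
so that~\eqref{eq:balance} reads~$\Psi(h) = \Phi(h)$.
The function~$\Psi$ is strictly increasing on~$[0,1)$.
The function~$\Phi$ is strictly decreasing on~$[0,1]$, because~$h^2/P(h)$ is strictly increasing.

\begin{lemma}
    \label{lem:root}
    Equation~\eqref{eq:balance} has a unique solution~$h^{\ast} \in (0,1)$, and~$h^{\ast} < 1/2$.
    The number
    \begin{equation*}
        \Lambda^{\ast}(R) = \Psi(h^{\ast}) = \Phi(h^{\ast})
    \end{equation*}
    satisfies~$T(R) < \Lambda^{\ast}(R) < R^2-1$.
    Moreover,~$\Lambda^{\ast}(R) - T(R) \to (2+\sqrt{3})/4$ as~$R \to \infty$.
\end{lemma}

\begin{proof}
    Since~$R > 2$, we have~$\Psi(0) = T(R) < R^2-1 = \Phi(0)$ and
    \begin{equation*}
        \Phi(1/2) = \frac{(R^2-1)(4R+5)}{2R^2+4R+3} < 2R-1 < T(R) < \Psi(1/2).
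    \end{equation*}
    Together with monotonicity and continuity, this proves everything but the limit.

    Write~$h = h^{\ast}$.
    The inequality~$\Phi(h) > T(R) > c/2$ gives~$2ch^2 < P(h) \le (1+Rh)^2$, so~$Rh$ stays bounded as~$R \to \infty$.
    Then~$\Phi(h)/c = \Psi(h)/c \to 1/2$, that is,~$2ch^2/P(h) \to 1$.
    Every limit point~$\xi \ge 0$ of~$Rh$ thus satisfies~$2\xi^2 = 1+2\xi$, so that~$\xi = (1+\sqrt{3})/2$.
    Finally,~$\Psi(h) - T(R) = R^2h^2/2 + o(1) \to \xi^2/2 = (2+\sqrt{3})/4$.
\end{proof}

\subsection{The lower bound}

The next lemma quantifies the first half of the trade-off.
Its proof uses the S-lemma~\cite{PT}: if~$q_1, q_2 \in \qpoly$, if~$q_2$ is positive somewhere, and if~$q_1 \ge 0$ wherever~$q_2 \ge 0$, then~$q_1 - \mu q_2 \ge 0$ on~$\R^n$ for some~$\mu \ge 0$.

\begin{lemma}
    \label{lem:cap}
    Let~$h \in (0,1)$.
    Suppose that~$Q \in \qpoly$ satisfies~$Q(0) = 1$ and~$\abs{Q} \le \Lambda$ on~$\ball_2(R)$, where~$\Lambda < \Phi(h)$.
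    Then there is a unit vector~$e$ such that~$e^{\T} y > h$ for every zero~$y$ of~$Q$ in~$\ball_2(1)$.
\end{lemma}

\begin{proof}
    We may assume that~$Q$ has a zero in~$\ball_2(1)$.
    By the S-lemma, there is~$\mu \ge 0$ such that~$\Lambda + Q(x) - \mu(R^2 - \norm{x}^2)$ is nonnegative on~$\R^n$.
    A nonnegative quadratic is a sum of squares of affine functions, so
    \begin{equation}
        \label{eq:sos}
        \Lambda + Q(x) - \mu(R^2 - \norm{x}^2) = \norm{Ax+b}^2
    \end{equation}
    for some matrix~$A$ and vector~$b$.
    Let~$y \in \ball_2(1)$ be any zero of~$Q$, and put~$\alpha = \norm{b}$ and~$\beta = \norm{Ay+b}$.
    Evaluating~\eqref{eq:sos} at~$0$ and at~$y$ gives~$\alpha^2 = \Lambda + 1 - \mu R^2$ and~$\beta^2 \le \Lambda - \mu c$.
    Eliminating~$\mu$ and using~$\Lambda < \Phi(0) = c$, we obtain
    \begin{equation}
        \label{eq:hyperbola}
        c\alpha^2 - R^2\beta^2 \ge c - \Lambda > 0.
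    \end{equation}
    In particular,~$\alpha > \beta \ge 0$.

    Write~$A^{\T} b/\alpha = -\kappa e$ with~$\kappa \ge 0$ and~$\norm{e} = 1$; this choice does not involve~$y$.
    The Cauchy--Schwarz inequality gives
    \begin{equation*}
        \norm{Ax+b} \ge \alpha - \kappa \, e^{\T} x, \quad x \in \R^n.
    \end{equation*}
    Let~$t = e^{\T} y$.
    Taking~$x = y$ yields~$\kappa t \ge \alpha - \beta > 0$, so that~$t \in (0,1]$.
    Taking~$x = -Re$, where the left-hand side of~\eqref{eq:sos} is at most~$2\Lambda$, yields~$\sqrt{2\Lambda} \ge \alpha + \kappa R$.
    Therefore,
    \begin{equation}
        \label{eq:line}
        t \sqrt{2\Lambda} \ge (R+t)\alpha - R\beta > 0.
    \end{equation}
    We combine~\eqref{eq:hyperbola} and~\eqref{eq:line} through the identity behind Acz\'el's reverse Cauchy--Schwarz inequality,
    \begin{equation*}
        c \bigl[ (R+t)\alpha - R\beta \bigr]^2 = P(t) (c\alpha^2 - R^2\beta^2) + \bigl[ c\alpha - (R+t)R\beta \bigr]^2.
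    \end{equation*}
    The result is~$2c\Lambda t^2 \ge P(t)(c - \Lambda)$, that is,~$\Lambda \ge \Phi(t)$.
    Hence,~$\Phi(t) < \Phi(h)$, and so~$t > h$.
\end{proof}

The second half of the trade-off is the trace identity, now with a translation.

\begin{proposition}
    \label{prop:lower}
    For every~$n \ge 1$, every admissible set~$\xpt$ of~$2n+1$ points satisfies
    \begin{equation*}
        \Lambda_{2,R}(\xpt) \ge \frac{1 + 2n\Lambda^{\ast}(R)}{2n+1}.
    \end{equation*}
\end{proposition}

\begin{proof}
    Let~$\Lambda = \Lambda_{2,R}(\xpt)$,~$h = h^{\ast}$, and~$\rho = \sqrt{1-h^2}$.
    Since~$\Lambda^{\ast}(R) > 1$, we may assume that~$\Lambda < \Lambda^{\ast}(R) = \Phi(h)$.
    Lemma~\ref{lem:cap}, applied to~$L_1$, provides a unit vector~$e$ with~$e^{\T} y^i > h$ for all~$i \ge 2$.
    For these~$i$,
    \begin{equation*}
        \norm{y^i - he}^2 \le 1 - 2h^2 + h^2 = \rho^2.
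    \end{equation*}
    Also,~$\norm{y^1 - he} = h < \rho$, because~$h < 1/2$.
    With~$r = R/\rho$, all the points~$r(y^i - he)$ therefore belong to~$\ball_2(R)$.
    Lemma~\ref{lem:trace} gives
    \begin{equation*}
        (2n+1)\Lambda \ge \sum_{i=1}^{2n+1} L_i(ry^i - rhe) = 1 + nr + nr^2 = 1 + 2n\Psi(h). \qedhere
    \end{equation*}
\end{proof}

\subsection{A matching construction}

We first find a polynomial that is extremal for Lemma~\ref{lem:cap}, and then build a set that has this polynomial as~$L_1$.
In this subsection,~$h = h^{\ast}$,~$\rho = \sqrt{1-h^2}$, and~$\Lambda^{\ast} = \Lambda^{\ast}(R)$.
We decompose~$x = te_1 + z$ with~$z \perp e_1$.

\subsubsection{The Lagrange polynomial of the origin}

\begin{lemma}
    \label{lem:extremal}
    There are a number~$\mu > 0$ and a univariate polynomial~$w$ of degree at most two, both depending only on~$R$, with the following properties.
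    \begin{enumerate}
        \item[(a)] $w(0) = 1/\mu$ and~$w(h) = \rho^2$, and~$t^2 + w(t)$ has a negative derivative at~$t = h$.
        \item[(b)] The polynomial~$Q^{\ast}(x) = \mu \bigl( w(t) - \norm{z}^2 \bigr)$ satisfies~$\abs{Q^{\ast}} \le \Lambda^{\ast}$ on~$\ball_2(R)$.
    \end{enumerate}
\end{lemma}

\begin{proof}
    Let~$P = P(h)$ and~$W = P + 2ch^2$, so that~$\Lambda^{\ast} = cP/W$.
    Define
    \begin{equation*}
        \ell(t) = Rh(R+h) - (1+Rh)t, \qquad
        \sigma(t) = \frac{2c \, \ell(t)^2}{R^2PW}, \qquad
        \mu = \frac{R^2P^2 - 2c^2h^2}{R^2PW}.
    \end{equation*}
    We have~$\mu > 0$, because~$RP > 2R^2h > \sqrt{2} \, ch$.
    Set~$w(t) = R^2 - t^2 + (\sigma(t) - \Lambda^{\ast})/\mu$, so that
    \begin{equation}
        \label{eq:qstar}
        Q^{\ast}(x) = \sigma(t) + \mu(R^2 - \norm{x}^2) - \Lambda^{\ast}.
    \end{equation}
    Since~$(R+h)^2 - c = P$,
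    \begin{equation*}
        \mu w(0) = \frac{2ch^2(R+h)^2 + R^2P^2 - 2c^2h^2}{PW} - \frac{cP}{W} = \frac{2ch^2 + R^2P - cP}{W} = 1.
    \end{equation*}
    Since~$\ell(h) = ch$, we have~$\sigma(h) + \mu c = \Lambda^{\ast}$, which gives~$w(h) = 1-h^2$.
    Moreover,~$\ell(h) > 0$ and~$\ell' < 0$ imply~$\sigma'(h) < 0$.
    This proves~(a).

    By~\eqref{eq:qstar}, on~$\ball_2(R)$ we have
    \begin{equation*}
        0 \le Q^{\ast}(x) + \Lambda^{\ast} \le F(t), \quad \text{where} \quad F(t) = \sigma(t) + \mu(R^2-t^2).
    \end{equation*}
    It remains to show that~$F \le 2\Lambda^{\ast}$ on~$[-R,R]$.
    From~$\abs{\ell(R)} \le \ell(-R) = RP$, we get~$F(R) \le F(-R) = 2\Lambda^{\ast}$.
    Using~$2(1+Rh) = P + 1 - h^2$, we also find
    \begin{equation*}
        F'(-R) = \frac{2 \bigl[ R^2P^2 - 2c^2h^2 - 2c(1+Rh)P \bigr]}{RPW} = \frac{2 \bigl[ P \bigl( P - c(1-h^2) \bigr) - 2c^2h^2 \bigr]}{RPW}.
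    \end{equation*}
    As~$R > 2$, we have~$1 \le c/3$ and~$R \le 2c/3$.
    Together with~$h < 1/2$, this gives
    \begin{equation*}
        P \le \frac{c}{3}(1+4h+h^2) \le \frac{13}{12} c \quad \text{and} \quad P - c(1-h^2) \le \frac{c}{3}(4h^2+4h-2) \le \frac{4}{3} ch^2.
    \end{equation*}
    Since~$13/9 < 2$, it follows that~$F'(-R) < 0$.
    Thus,~$(F(t) - 2\Lambda^{\ast})/(t+R)$ is an affine function that is nonpositive at both ends of~$[-R,R]$, and hence on the whole interval.
    This proves~(b).
\end{proof}

\subsubsection{The interpolation set}

The proof of Proposition~\ref{prop:lower} suggests placing the nonzero points on the sphere~$\{t = h, \ \norm{z} = \rho\}$, where~$Q^{\ast}$ vanishes.
This fails, because~\eqref{eq:mfn} would then select the affine function~$1 - t/h$ as~$L_1$.
We use instead three nearby sections of the quadric~$\{Q^{\ast} = 0\}$, with enough symmetry to force~$L_1 = Q^{\ast}$.

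Let~$\eta = n^{-1/3}$ and
\begin{equation*}
    t_k = h + k\eta, \qquad \rho_k = \sqrt{w(t_k)}, \qquad k \in \{0,1,2\}.
\end{equation*}
By Lemma~\ref{lem:extremal}(a),~$\rho_0 = \rho$, and for large~$n$ we have~$w(t_k) > 0$ and~$t_k^2 + \rho_k^2 \le 1$.
Split~$e_1^{\perp}$ into orthogonal subspaces~$E_0$,~$E_1$, and~$E_2$ of dimensions
\begin{equation*}
    d_0 = 3, \qquad d_1 = \lfloor (n-4)/2 \rfloor, \qquad d_2 = \lceil (n-4)/2 \rceil.
\end{equation*}
Let~$z_k$ be the projection of~$x$ onto~$E_k$, and let~$u_{k,0}, \dots, u_{k,d_k}$ be a regular simplex in~$E_k$.
The set~$\xpt_n^{\ast}$ consists of the origin and the five \emph{layers}
\begin{equation*}
    \begin{aligned}
        \layer_k^{+} &= \{t_0 e_1 + \rho_0 u_{k,j} : 0 \le j \le d_k\}, && k \in \{0,1,2\},\\
        \layer_k^{-} &= \{t_k e_1 - \rho_k u_{k,j} : 0 \le j \le d_k\}, && k \in \{1,2\}.
    \end{aligned}
\end{equation*}
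It lies in~$\ball_2(1)$ and has~$1 + 4 + 2(d_1+1) + 2(d_2+1) = 2n+1$ points.
Its affine hull is~$\R^n$, since it contains the origin and the affine spaces~$t_0e_1 + E_k$.

\begin{proposition}
    \label{prop:upper}
    There are constants~$C$ and~$n_0$, depending only on~$R$, such that for all~$n \ge n_0$, the set~$\xpt_n^{\ast}$ is admissible and~$\Lambda_{2,R}(\xpt_n^{\ast}) \le \Lambda^{\ast}(R) + Cn^{-1/3}$.
\end{proposition}

\begin{proof}
    Throughout,~$n$ is large, and the constants in~$\bigo(\cdot)$ depend only on~$R$.
    We call a polynomial \emph{cardinal} for a point of~$\xpt_n^{\ast}$ if it equals one there and zero at the other points.
    We construct cardinal polynomials with the required bound, and then check that they lie in~$\mspc$.

    \emph{Step 1: data that are constant on each layer.}
    Let~$\mathcal{R}$ be the space of the polynomials
    \begin{equation*}
        q(t) + \beta_0 \norm{z_0}^2 + \beta_1 \norm{z_1}^2 + \beta_2 \norm{z_2}^2, \qquad \deg q \le 2.
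    \end{equation*}
    Since~$w(t_0) \ne 0$, we can write~$q = \theta w + \tilde{q}$ with~$\tilde{q}(t_0) = 0$ in a unique way.
    Such a polynomial takes the value~$f_0$ at the origin and the value~$f_k^{\pm}$ on each layer~$\layer_k^{\pm}$ if and only if
    \begin{equation*}
        \beta_k + \theta = \frac{f_k^{+}}{\rho_0^2} \quad (k = 0,1,2), \qquad
        \tilde{q}(t_k) = f_k^{-} - \frac{\rho_k^2}{\rho_0^2} f_k^{+} \quad (k = 1,2), \qquad
        \theta = \mu \bigl( f_0 - \tilde{q}(0) \bigr).
    \end{equation*}
    These equations determine~$\tilde{q}$ by its values at three nodes with spacing~$\eta$, then~$\theta$, and then the~$\beta_k$.
    Hence, such data have exactly one interpolant in~$\mathcal{R}$.
    If the data are bounded by~$\varepsilon$ in modulus, then the coefficients of~$q$ and the~$\beta_k$ are~$\bigo(\varepsilon\eta^{-2})$, and so is the interpolant on~$\ball_2(R)$.

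    \emph{Step 2: the origin and the layer~$\layer_0^{+}$.}
    The polynomial~$Q^{\ast} \in \mathcal{R}$ is cardinal for the origin, and~$\abs{Q^{\ast}} \le \Lambda^{\ast}$ on~$\ball_2(R)$.
    The polynomial
    \begin{equation*}
        \frac{3 u_{0,j}^{\T} x}{4\rho} + \frac{\norm{z_0}^2}{4\rho^2}
    \end{equation*}
    is cardinal for the~$j$th point of~$\layer_0^{+}$.
    With~$r = R/\rho$, its modulus on~$\ball_2(R)$ is at most~$(3r+r^2)/4 \le T(r) = \Lambda^{\ast}$.

    \emph{Step 3: the other layers.}
    Fix~$k \in \{1,2\}$, and write~$d = d_k$,~$s_j = u_{k,j}^{\T} x$, and~$\gamma_{ij} = u_{k,i}^{\T} u_{k,j}$.
    Then
    \begin{equation}
        \label{eq:gamma}
        \gamma_{ij} = \frac{d+1}{d} \Bigl( \delta_{i,j} - \frac{1}{d+1} \Bigr) \quad \text{and} \quad \gamma_{ij}^2 - \frac{1}{d} = \Bigl( 1 - \frac{1}{d} \Bigr) \gamma_{ij}.
    \end{equation}
    With~$\tau = 2(t_k-t_0)/(\rho_0+\rho_k)$, define
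    \begin{equation*}
        \psi_j(x) = s_j^2 - \frac{\norm{z_k}^2}{d} - \tau t s_j, \qquad
        a^{+} = \Bigl( 1 - \frac{1}{d} \Bigr) \rho_0 - \tau t_0, \qquad
        a^{-} = \Bigl( 1 - \frac{1}{d} \Bigr) \rho_k + \tau t_k.
    \end{equation*}
    Since~$\tau$,~$\rho_k - \rho$, and~$1/d$ are~$\bigo(\eta)$, we have~$a^{\pm} = \rho + \bigo(\eta)$.
    Both~$s_j$ and~$\psi_j$ vanish at the points of~$\xpt_n^{\ast}$ outside~$\layer_k^{+} \cup \layer_k^{-}$.
    By~\eqref{eq:gamma}, the pair~$(s_j, \psi_j)$ equals~$\rho_0\gamma_{ij} (1, a^{+})$ at the~$i$th point of~$\layer_k^{+}$, and~$\rho_k\gamma_{ij} (-1, a^{-})$ at the~$i$th point of~$\layer_k^{-}$.
    Let
    \begin{equation*}
        M_j^{+} = \frac{d}{d+1} \cdot \frac{\psi_j + a^{-} s_j}{\rho_0 (a^{+} + a^{-})} \quad \text{and} \quad
        M_j^{-} = \frac{d}{d+1} \cdot \frac{\psi_j - a^{+} s_j}{\rho_k (a^{+} + a^{-})}.
    \end{equation*}
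    Then~$M_j^{\pm}$ equals~$\delta_{i,j} - 1/(d+1)$ at the~$i$th point of~$\layer_k^{\pm}$, and zero on the rest of~$\xpt_n^{\ast}$.
    Let~$N^{\pm} \in \mathcal{R}$ equal~$1/(d+1)$ on~$\layer_k^{\pm}$ and zero on the rest of~$\xpt_n^{\ast}$.
    By Step~1,~$N^{\pm} = \bigo(n^{-1}\eta^{-2}) = \bigo(\eta)$ on~$\ball_2(R)$.
    The polynomial~$M_j^{\pm} + N^{\pm}$ is cardinal for the~$j$th point of~$\layer_k^{\pm}$.
    As~$\abs{t}$,~$\abs{s_j}$, and~$\norm{z_k}$ are at most~$R$ on~$\ball_2(R)$, we have there
    \begin{equation*}
        \bigl\lvert M_j^{\pm} + N^{\pm} \bigr\rvert \le \biggl\lvert \frac{s_j^2}{2\rho^2} \pm \frac{s_j}{2\rho} \biggr\rvert + \bigo(\eta) \le T(R/\rho) + \bigo(\eta) = \Lambda^{\ast} + \bigo(\eta).
    \end{equation*}

    \emph{Step 4: minimality of the Frobenius norms.}
    Every point has a cardinal polynomial, so~$\xpt_n^{\ast}$ is poised by Lemma~\ref{lem:space}.
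    Our cardinal polynomials are combinations of affine functions, the~$\psi_j$, and elements of~$\mathcal{R}$.
    It therefore suffices to show that~$\psi_j \in \mspc$ and~$\mathcal{R} \subseteq \mspc$.

    Assign the multiplier~$\gamma_{ij}/\rho_0$ to the~$i$th point of~$\layer_k^{+}$, the multiplier~$\gamma_{ij}/\rho_k$ to the~$i$th point of~$\layer_k^{-}$, and zero to the other points.
    Since~$\sum_i \gamma_{ij} = 0$, these multipliers~$\lambda_y$ satisfy~$\sum_y \lambda_y = 0$ and~$\sum_y \lambda_y y = 0$.
    By~\eqref{eq:simplex} and~\eqref{eq:gamma},
    \begin{equation*}
        \sum_{y} \lambda_y (x^{\T} y)^2 = \sum_{i=0}^d \gamma_{ij} \bigl[ (\rho_0+\rho_k) s_i^2 - 2(t_k-t_0) t s_i \bigr] = \frac{d+1}{d} (\rho_0+\rho_k) \, \psi_j(x).
    \end{equation*}
    Hence,~$\psi_j \in \mspc$ by Lemma~\ref{lem:space}.

    Finally, let~$G$ be the group of orthogonal maps that fix~$e_1$ and permute the vertices of each of the three simplices.
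    It is a product of three symmetric groups, the~$k$th of which acts irreducibly and nontrivially on~$E_k$ and fixes~$E_k^{\perp}$ pointwise.
    A~$G$-invariant quadratic thus has no term of degree one in~$z_k$, and its part of degree two in~$z_k$ is a multiple of~$\norm{z_k}^2$.
    In other words,~$\mathcal{R}$ is the space of~$G$-invariant quadratics.
    Given~$Q \in \mathcal{R}$, let~$\hat{Q} \in \mspc$ solve~\eqref{eq:mfn} with~$f = Q$.
    Since~$G$ preserves~$\xpt_n^{\ast}$, the data, and the Frobenius norm of Hessians, the uniqueness of~$\hat{Q}$ implies that~$\hat{Q} \in \mathcal{R}$.
    The uniqueness in Step~1 then gives~$Q = \hat{Q} \in \mspc$.
\end{proof}

Combining Lemma~\ref{lem:root} with Propositions~\ref{prop:powell},~\ref{prop:lower}, and~\ref{prop:upper}, we obtain the second main result.

\begin{theorem}
    \label{thm:limit}
    Let~$R > 2$.
    There are constants~$C$ and~$n_0$, depending only on~$R$, such that
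    \begin{equation*}
        \Lambda^{\ast}(R) - \frac{\Lambda^{\ast}(R) - 1}{2n+1} \le \Lambda_n^{\mathrm{opt}}(R) \le \Lambda^{\ast}(R) + Cn^{-1/3},
    \end{equation*}
    where the first inequality holds for all~$n$ and the second for~$n \ge n_0$.
    In particular,
    \begin{equation*}
        \lim_{n \to \infty} \Lambda_n^{\mathrm{opt}}(R) = \Lambda^{\ast}(R) < R^2-1 = \Lambda_{2,R}(\pow),
    \end{equation*}
    and for all sufficiently large~$n$, the set~$\pow$ is not optimal in~$\ball_2(R)$ among the admissible sets of~$2n+1$ points.
\end{theorem}

The table below lists some values, those of~$\Lambda^{\ast}$ being rounded.
\begin{center}
    \begin{tabular}{l|cccc}
        $R$ & $2.5$ & $3$ & $5$ & $10$\\
        \hline
        Lower bound~$T(R)$ of Theorem~\ref{thm:lower} & $4.375$ & $6$ & $15$ & $55$\\
        Limit~$\Lambda^{\ast}(R)$ of the least constant & $4.49$ & $6.22$ & $15.46$ & $55.69$\\
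        Constant~$R^2-1$ of Powell's set & $5.25$ & $8$ & $24$ & $99$
    \end{tabular}
\end{center}
For every~$n$ and every~$R > 2$, the constant of~$\pow$ exceeds the least one by a factor of at most~$(R^2-1)/T(R) = 2 - 2/R$.
By Theorem~\ref{thm:limit} and Lemma~\ref{lem:root}, the actual factor tends to~$2$ if we let~$n \to \infty$ and then~$R \to \infty$.

\subsection{Remarks and open questions}

Our lower bounds use only that the~$L_i$ are quadratic, satisfy~$L_i(y^j) = \delta_{i,j}$, and span a space containing the affine functions.
Theorem~\ref{thm:lower} and Proposition~\ref{prop:lower} therefore hold for every quadratic interpolation scheme that is linear in the data and reproduces affine functions.
Replacing the Frobenius norm by another inner-product norm of the Hessian cannot circumvent them.

The sets~$\xpt_n^{\ast}$ are extremal examples, and we do not propose them for practical use.
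Their nonzero points lie on one side of the starting point, which by Theorem~\ref{thm:optimal}(b) is unavoidable for an admissible set of~$2n+1$ points that beats~$\pow$.

The requirement that~$n$ be large in Theorem~\ref{thm:limit} cannot be dropped altogether.
If~$n = 1$, an admissible set that is not surrounding is, up to sign,~$\{0,a,b\}$ with~$a, b \in (0,1]$, and then~$L_1(-R) = (1+R/a)(1+R/b) \ge (1+R)^2$.
Hence,~$\pow$ is optimal for all~$R \ge 1$ in dimension one.
For a fixed~$n \ge 2$, we do not know for which~$R > 2$, if any, it remains optimal.
We also leave open the exact rate of convergence in Theorem~\ref{thm:limit}, and the corresponding limit when~$m/n$ tends to a number other than two.

\section{Conclusion}
\label{sec:conclusion}

Among the sets of~$2n+1$ points that lie in a Euclidean ball and contain its centre, Powell's set has the least constant of well-poisedness in every concentric ball of one to two times the radius.
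The factor two is what a trust region of the same radius needs when it is centred at an interpolation point, and no larger factor is valid in all dimensions.
For each larger factor, equation~\eqref{eq:balance} gives the limit of the least constant as the dimension grows.
The possible gain over Powell's set is always less than a factor of two, and it requires sampling on only one side of the starting point.

\end{document}
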